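# On the Optimal Source Key Size of Secure Gradient Coding with an Unknown Number of Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure gradient coding, $N$ servers use a shared source key so that a user learns the sum of $K$ gradients and nothing more. If each dataset is stored on $M$ servers and $M-m$ servers straggle, each responding server needs to send only a $1/m$ fraction of a gradient. The key size has so far been studied with $m$ fixed in advance. This paper asks how much key is needed by an *adaptive* scheme, which meets this transmission length for every $m$ at once, when gradients may be arbitrarily long. For a fixed data assignment, we show that adaptivity multiplies the largest fixed-$m$ key size of linear schemes by at most $1+\frac12+\cdots+\frac1M$. We construct assignments on which every adaptive scheme, linear or not, pays a factor $(1-o(1))\ln M$. When $N$ divides $K$ and the assignment is optimized subject to equal server loads, we prove that the optimal adaptive key size is $(1+o(1))\log^*N$ gradient lengths for all but $o(N)$ values of $M$.

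## I. Introduction

Secure aggregation lets a user compute a sum of private inputs without learning anything else about them [1]. Gradient coding [2] protects such a computation against stragglers by storing each dataset on $M$ of the $N$ servers. If $N_{\rm r}=N-M+m$ servers respond, the optimal communication cost under linear encoding is $N_{\rm r}/m$ [3], and this holds for arbitrary assignments [4].

Wan, Sun, Ji and Caire [5] combined the two requirements. They showed that a shared key gives security at no communication cost, and they bounded its size for $m=1$. Zhou, Huang, Wan and Qiu [6] treated general $m$. They gave the converse bound $\lceil mN/M\rceil/m-1$ and a recursive scheme, whose key size can grow linearly in $N$ even when $N/M$ is bounded. A model with uncoded groupwise keys appears in [7].

In [6], the parameter $m$ is a design input. Once the data are placed, however, it only records how many servers happen to respond. Without security, it need not be known: in the adaptive gradient coding of Cao, Yan, Tang and Han [8], each server sends a stream, and the user stops listening at the optimal time. Universal threshold secret sharing [9], [10] has the same property. In these constructions, adaptivity requires no more randomness than the worst single case.

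We ask whether this remains true for secure gradient coding in general, and find that it does not. Roughly, if two datasets are stored on server sets that differ in $d$ places, fresh key must be spent when $m$ is near $d$. A scheme for one $m$ can reuse its key across different values of $d$, whereas an adaptive scheme pays for each scale. Zhao and Sun [11] found a harmonic key size in a different problem, namely the individual keys of secure summation with user selection.

*Main Contributions.*

- For a fixed assignment, we give an information-theoretic converse and a linear achievable bound of the same weighted form. They show that the worst-case price of adaptivity for linear schemes is a factor $(1+o(1))\ln M$, along a sequence of values of $M$.
- For the best assignment with equal loads and $N\mid K$, we determine the adaptive key size to first order for almost all $M$. For these $M$, the scheme also gives key size at most $(1+o(1))\log^*N$ in the problem of [6], for every $m$.

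*Notation Convention.* We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $x^+=\max(x,0)$. Entropies are in $q$-ary units. The number of applications of $\log_2$ needed to bring $x$ to at most $1$ is $\log^*x$.

## II. System Model

The gradients $g_1,\dots,g_K$ are independent and uniform on $\mathbb F_q^L$, and the user wants $S=\sum_kg_k$. The field is fixed and arbitrary, and the designer chooses $L$. The keys $Q=(Q_1,\dots,Q_N)$ are independent of the gradients. The source key size is $\eta=H(Q)/L$. A scheme serves a nonempty set of *levels* $\mathcal M\subseteq[M]$, each dividing $L$, and is *adaptive* if $\mathcal M=[M]$.

*Data assignment phase.* An assignment $\mathbf Z$ stores each dataset on exactly $M<N$ servers. Put $T=N-M$, and let $\mathcal B_k$ be the set of $T$ servers that *miss* dataset $k$. The assignment is *balanced* if each server stores $KM/N$ datasets, as in [5] and [6, Appendix B].

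*Computing phase.* Server $n$ computes a stream $X_n$ of $L/\min\mathcal M$ symbols, as an arbitrary function of $Q_n$ and its own gradients. Let $X_n^{(m)}$ denote the first $L/m$ symbols.

*Decoding phase.* We require
$$H\big(S\mid X^{(m)}_{\mathcal A}\big)=0\quad\text{for all } m\in\mathcal M \text{ and } \mathcal A\subseteq[N] \text{ with } |\mathcal A|=T+m,$$
$$I\big(g_1,\dots,g_K;X_{[N]}\mid S\big)=0.$$
Let $\eta_{\mathbf Z}(\mathcal M)$ be the infimum of the achievable key sizes. It is monotone in $\mathcal M$. The case $\mathcal M=\{m\}$ is the problem of [6] with symmetric transmissions.

A *linear code* is a keyless linear encoding $X=\mathbf Gg$ that satisfies the decoding requirement. Following [5], we make it secure by adding $\mathbf Gg'$, where $g'$ is uniform among gradient tuples with sum zero. The user then sees the encoding of a uniform tuple with sum $S$. The key size is $\operatorname{rank}(\mathbf G)/L-1$, the normalized rank of $\mathbf G$ on zero-sum tuples. Let $\eta^{\rm lin}_{\mathbf Z}(\mathcal M)\ge\eta_{\mathbf Z}(\mathcal M)$ be the infimum of these sizes.

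A code over an extension of $\mathbb F_q$ is a code over $\mathbb F_q$ with larger $L$. In constructions we may therefore let $q\to\infty$ through extension fields.

We will use the *polynomial code* of [3], [4]. Take $L=m$ and distinct points $\alpha_n$. Let $f_k$ be the polynomial of degree less than $T+m$ that vanishes at $\alpha_n$ for $n\in\mathcal B_k$ and whose top $m$ coefficients are $g_k$. Server $n$ sends $\sum_kf_k(\alpha_n)$. Interpolation gives, for every assignment,
$$\eta^{\rm lin}_{\mathbf Z}(\{m\})\le T/m.\tag{1}$$

## III. Main Results

For $\mathcal M=\{m_1<\dots<m_p\}$, define
$$w_j=1-m_j/m_{j+1}\quad(j<p),\qquad w_p=1.$$
Let $r_m$ be the largest $r$ for which there are datasets $k_0,\dots,k_r$ with
$$|\mathcal B_{k_0}\cap\dots\cap\mathcal B_{k_i}|=T-im\qquad\text{for all } i\in[0:r].\tag{2}$$
We begin with the converse, proved in Appendix A.

**Theorem 1.** For every assignment, $\displaystyle\eta_{\mathbf Z}(\mathcal M)\ge\sum_{j=1}^pw_j\,r_{m_j}$.

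The same weights appear in the achievable bound, proved in Section IV-A.

**Theorem 2.** For every assignment, $\displaystyle\eta^{\rm lin}_{\mathbf Z}(\mathcal M)\le\sum_{j=1}^pw_j\,\eta^{\rm lin}_{\mathbf Z}(\{m_j\})$.

Summing the weights, or substituting (1) and telescoping, gives the following.

**Corollary 1.** For every assignment,
$$\eta^{\rm lin}_{\mathbf Z}([M])\le\Big(1+\frac12+\dots+\frac1M\Big)\max_m\eta^{\rm lin}_{\mathbf Z}(\{m\}),\qquad \eta^{\rm lin}_{\mathbf Z}([m:M])\le\frac Tm.$$

Section IV-B shows that the harmonic factor is asymptotically tight, even against nonlinear adaptive schemes.

**Theorem 3.** There are balanced assignments $\mathbf Z_s$, $s=1,2,\dots$, with $K=N$ and $M\to\infty$, such that
$$\max_m\eta^{\rm lin}_{\mathbf Z_s}(\{m\})\le s+3,\qquad\eta_{\mathbf Z_s}([M])\ge(1-o(1))\,s\ln M.$$

Finally, let $\eta^\star$ be the minimum of $\eta_{\mathbf Z}([M])$ over balanced assignments with given $(K,N,M)$.

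**Theorem 4.** As $N\to\infty$, for all but $o(N)$ values of $M\in[N-1]$,
$$\eta^\star=(1+o(1))\log^*N,$$
uniformly over these $M$ and over all multiples $K$ of $N$. Linear codes achieve this value.

The scheme is in Section IV-C and the converse is in Appendix B.

**Remark 1 (The classical assignments).** The cyclic assignment has $r_1=T$, so $\eta_{\mathbf Z}([M])=\eta_{\mathbf Z}(\{1\})=T$. If $M\mid N$, fractional repetition is adaptive with key size $N/M-1$: each server streams random combinations of the entries of its group's sum. Neither assignment pays for adaptivity. The second also shows that Theorem 4 must exclude some values of $M$.

**Remark 2 (A single level).** For odd $M\ge2m+1$ and $1.5M\le N<2M$, the scheme of [6, Theorem 3] has key size $1+(N-\frac{3M-1}{2})/m$. For almost all $M$, Theorem 4 gives at most $(1+o(1))\log^*N$ for every $m$. Its converse uses adaptivity, and we make no optimality claim for a single level.

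## IV. New Achievable Schemes

An *$(N,T)$-pattern* is a $T$-regular bipartite graph on $N$ servers and $N$ datasets, where an edge means that the server misses the dataset. Thus it is a balanced assignment with $K=N$. We call $N$ its *order* and $T$ its *degree*. The case $N\mid K$ follows by merging datasets in groups of $K/N$.

Patterns of equal degree can be combined by disjoint union. A *full block* is the complete $(T,T)$-pattern. Given a $(T,d)$-pattern with $d<T$, servers $\Omega$ and datasets $\mathcal D$, we form the *hub* over it by adding

- a set $\mathcal G$ of $T-d$ servers that miss exactly $\mathcal D$, and
- a set $\mathcal E$ of $T-d$ datasets that are missed exactly by $\Omega$.

The hub is a $(2T-d,T)$-pattern.

Two proofs use the following observation. Suppose a random set of nonzero vectors is closed under nonzero scaling and has expected size $O(1)$ as $q\to\infty$. Then it is empty with probability $1-O(1/q)$.

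### A. Scheme 1 for Theorem 2

Theorem 2 follows from the next lemma by adding one level at a time. The construction follows the layering idea of [9], [10], with arbitrary linear codes as components.

**Lemma 1.** Let $m'=\min\mathcal M'>\max\mathcal M''$ and $m''=\min\mathcal M''$. Then
$$\eta^{\rm lin}_{\mathbf Z}(\mathcal M'\cup\mathcal M'')\le\eta^{\rm lin}_{\mathbf Z}(\mathcal M')+(1-m''/m')\,\eta^{\rm lin}_{\mathbf Z}(\mathcal M'').$$

*Proof.* Take codes for $\mathcal M'$ and $\mathcal M''$ with gradient lengths $L'$ and $L''$, and let $L$ be sufficiently divisible.

*Computing phase.* In the first $L/m'$ slots, interleave $L/L'$ copies of the first code. This serves $\mathcal M'$.

Next draw a uniform $(1-m''/m')L\times L$ matrix $\mathbf P$. Encode the vectors $\mathbf Pg_k$ with $\gamma=(1-m''/m')L/L''$ copies of the second code. Go through $\mu\in\mathcal M''$ in decreasing order, and for each $\mu$ extend the copies, one after another, to $L''/\mu$ symbols. Adding the ranks of the two parts on zero-sum tuples gives the claimed key size.

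*Decoding phase.* Fix $m\in\mathcal M''$ and $|\mathcal A|=T+m$. Suppose a code of gradient length $\ell$ has been sent up to one of its levels $\mu\ge m$. Adding $\mu-m$ servers to $\mathcal A$ would reveal the whole sum, and these servers supply only $(\mu-m)\ell/\mu$ symbols. So $\mathcal A$ reveals at least $m\ell/\mu$ independent combinations of the sum, that is, $m$ per slot.

The second part has had $t=L/m-L/m'\le\gamma L''/m$ slots, so no copy has passed level $m$. The numbers $t$ and $\gamma L''/\mu$ are fixed rational multiples of $L$, while the extension lengths do not depend on $L$. Hence, for sufficiently divisible $L$, no extension is in progress at time $t$.

The user therefore knows $mL/m'$ independent combinations of $S$. It also knows $mt$ independent combinations of $\mathbf PS$, with coefficients that do not depend on $\mathbf P$. The latter are independent uniform combinations of $S$, and $mL/m'+mt=L$. So the user recovers $S$ with probability $1-O(1/q)$. A union bound over $(m,\mathcal A)$ finishes the proof. ∎

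### B. Scheme 2 for Theorem 3

*Data assignment phase.* Fix $r\ge1$ and a nonempty set $\mathcal S$ of divisors $b$ of $T$ with $2rb\le T$. For each $b\in\mathcal S$, split $T$ servers and $T$ datasets into cyclically ordered groups of size $b$. Let dataset group $i$ be missed by server groups $i,\dots,i+r-1$. Take the hub $(\Omega_b,\mathcal G_b,\mathcal D_b,\mathcal E_b)$ over this $(T,rb)$-pattern, and let $\mathbf Z$ be the disjoint union of these hubs.

**Lemma 2.** This assignment has $r_b\ge r$ for all $b\in\mathcal S$, and $\eta^{\rm lin}_{\mathbf Z}(\{m\})\le r+3$ for all $m\in[M]$.

*Proof.* One dataset from each of the groups $0,\dots,r$ of $\mathcal D_b$ satisfies (2) at level $b$. For the second claim, (1) lets us assume $m<T/(r+3)$. In particular, $rb+m\le T$.

*Computing phase.* Let $L=m$. Choose a polynomial $\pi_b$ of degree $b$ with nonzero derivative. Over a suitable extension field, give the server groups in $\Omega_b$ distinct $b$-element fibers of $\pi_b$ as their evaluation points.

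The polynomial code for the inner $(T,rb)$-pattern then produces polynomials in
$$V_b=\operatorname{span}\{\pi_b(x)^ix^j:0\le i\le r,\ 0\le j<m\}.$$
Call their sum $F_b$. Elements of $V_b$ have degree less than $rb+m$, and $\dim V_b\le(r+1)m$. The map $\operatorname{top}:V_b\to\mathbb F_q^m$ that reads the top $m$ coefficients is onto. Choose a linear map $\psi_b:V_b\to\mathbb F_q^{rm}$ such that $(\operatorname{top},\psi_b)$ is injective.

Let $\mathbf v_b,\mathbf v_b'$, for $b\in\mathcal S$, be distinct vectors of the form $(1,x,x^2,x^3)$. Define $\mathbf c=(\mathbf z,\mathbf u)\in\mathbb F_q^{(r+4)m}$ by
$$\mathbf z=\sum_b\Big(\mathbf v_b\otimes\operatorname{top}F_b+\mathbf v'_b\otimes\sum_{k\in\mathcal E_b}g_k\Big),\qquad\mathbf u=\sum_b\psi_b(F_b).$$
The first $m$ entries of $\mathbf z$ are $S$. The contributions of $\mathcal D_b$ and $\mathcal E_b$ lie, respectively, in the independent subspaces
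$$C_b=\{(\mathbf v_b\otimes\operatorname{top}f,\psi_b(f)):f\in V_b\},\qquad C'_b=(\mathbf v'_b\otimes\mathbb F_q^m)\times\{0\}.$$

Each server sends an independent random linear functional of $\mathbf c$, uniform subject to the following constraints. For $n\in\mathcal G_b$, it vanishes on $C_b$. For $n\in\Omega_b$, it vanishes on $C_b'$ and equals $f(\alpha_n)$ on $C_b$. No server uses a gradient that it misses, and the key size is at most $r+3$.

*Decoding phase.* Fix $|\mathcal A|=T+m$. We bound the expected number of vectors $\mathbf c$ with $\mathbf z\ne0$ on which all functionals of $\mathcal A$ vanish. Any four of the Vandermonde vectors are independent, so such a vector lies in at most one space $C_b\oplus C_b'$. Write $j=|\mathcal A\cap\Omega_b|$.

- Outside all these spaces, all $T+m$ values are uniform. The contribution is at most $q^{(r+4)m-T-m}\le1$.
- In $(C_b\oplus C'_b)\setminus C_b$, at most $q^{m+(rb+m-j)^+}\le q^{T+m-j}$ vectors pass the $j$ evaluation tests. The other $T+m-j$ values are uniform. The contribution is at most $1$.
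- In $C_b$, we need $j<rb+m$, and at most $q^{rb+m-j}$ vectors pass the tests. At least $rb+m-j$ servers of $\mathcal A$ lie outside $\Omega_b\cup\mathcal G_b$, and their values are uniform. The contribution is at most $1$.

For large $q$, some choice of functionals therefore lets every $\mathcal A$ recover $\mathbf z$. ∎

**Example 1.** Let $r=1$, $T=2^s$ and $\mathcal S=\{1,2,4,\dots,2^{s-1}\}$. Every single level can be served with key size $4$. By Theorem 1, an adaptive scheme needs at least $(s+1)/2$.

*Proof of Theorem 3.* Take $r=s$, $T=(2s)!\,2^{s^2}$ and
$$\mathcal S=\{j2^i:s\le j<2s,\ 0\le i<s^2\}\subseteq[M].$$
Since $T/2\le M\le2s^3T$, we have $\ln M=(1+o(1))s^2\ln2$. In the level set $\mathcal S$, the weight of $j2^i$ is at least $1/(j+1)$. Theorem 1 and Lemma 2 give
$$\eta_{\mathbf Z}([M])\ge s\cdot s^2\sum_{j=s}^{2s-1}\frac1{j+1}=(1-o(1))\,s\ln M.\qquad∎$$

### C. Scheme 3 for Theorem 4

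*Data assignment phase.* Fix integers $0=d_0<d_1<\dots<d_h\le T$, and put $e_j=d_j-d_{j-1}$. A *layering* of an $(N,T)$-pattern, with $\chi$ colors and $h$ layers, consists of the following data.

- A partition of the datasets into $\chi$ colors. Let $\mathcal U_a$ be the set of servers that miss some dataset of color $a$.
- For each $j\in[h]$, a partition of every color into *$j$-cells*. A server is *$j$-simple* if, in each color, the datasets it misses lie in one $j$-cell.
- For each color $a$, a labeling $\mathcal U_a\to[0:h]$.

These must satisfy three conditions in every color $a$.

**(L1)** A server with label $j\ge1$ is $j$-simple.

**(L2)** For each $j$-cell, at most $e_j$ servers with label $j$ miss a dataset of that cell.

**(L3)** At most $T-d_h$ servers have label $0$.

The layering has *margin* $\sigma\in(0,T]$ if $|\mathcal U_a|\le N-\sigma$ for all $a$, and $|\mathcal U_a\cap\mathcal U_{a'}|\le T-\sigma$ for all $a\ne a'$. Appendix C constructs the assignments we need.

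**Lemma 3.** Fix $\varepsilon>0$. For large $N$, all but $\varepsilon N$ values of $M$ admit a layered $(N,T)$-pattern with
$$h\le\log^*N+O(\log\log^*N),\quad\chi=O_\varepsilon(\log\log^*N),\quad\sigma\ge2d_h,\quad T/\sigma=O_\varepsilon(1).$$

The code below spends one unit of key per layer, shared by all colors.

**Lemma 4.** A layered pattern with margin $\sigma\ge2d_h$ satisfies $\eta^{\rm lin}_{\mathbf Z}([M])\le h+3\chi T/\sigma$.

Letting $\varepsilon\to0$ slowly, these two lemmas prove the upper bound in Theorem 4.

*Proof of Lemma 4.* By Corollary 1, the levels $m>\sigma/(2\chi)$ cost at most $2\chi T/\sigma$. By Lemma 1, it suffices to serve the remaining levels with key size at most $h+\chi$.

*Computing phase.* Let $L=M!$, and let $\mathbf s_a$ be the sum of the gradients of color $a$. For every layer $j$ and $j$-cell $\beta$, draw an independent uniform $L\times L$ matrix $\Gamma_{j,\beta}$. Put
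$$\mathbf u_j=\sum_\beta\Gamma_{j,\beta}\sum_{k\in\beta}g_k,\qquad\mathbf c=(\mathbf s_1,\dots,\mathbf s_\chi,\mathbf u_1,\dots,\mathbf u_h).$$
The truncation $\mathbf c|_\tau$ keeps every $\mathbf s_a$ and the first $\min(e_j\tau,L)$ entries of each $\mathbf u_j$.

Let $Y_n$ be the space of vectors $\mathbf c$ produced by gradient tuples supported on the datasets that server $n$ misses. In slot $\tau$, server $n$ applies to $\mathbf c|_\tau$ an independent uniform functional that vanishes on $Y_n|_\tau$, and sends the result. It can compute this symbol, and the total rank is at most $(\chi+h)L$.

*Decoding phase.* Fix $m\le\sigma/(2\chi)$, $t=L/m$ and $|\mathcal A|=T+m$. A *candidate* is any vector $\mathbf c$ in the format truncated at $t$, with some $\mathbf s_a\neq0$. Server $n$ is *blind* to it in slot $\tau$ if $\mathbf c|_\tau\in Y_n|_\tau$. Let $B(\mathbf c)$ count the blind pairs in $[N]\times[t]$.

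Given the matrices, all received functionals vanish on $\mathbf c$ with probability at most $q^{B(\mathbf c)-(T+m)t}$. Let $E_j$ be the event that $\Gamma_{j,\beta}-\Gamma_{j,\beta'}$ is invertible for all $\beta\ne\beta'$. Then $E=\bigcap_jE_j$ has probability $1-O(1/q)$. It suffices to prove
$$\mathbb E\Big[\mathbf 1_E\sum_{\mathbf c}q^{B(\mathbf c)}\Big]=O\big(q^{(T+m)t}\big).\tag{3}$$
Indeed, with probability $1-O(1/q)$ no candidate then survives, and the user recovers every $\mathbf s_a$. A union bound covers all $(m,\mathcal A)$.

*Case 1: two sums $\mathbf s_a,\mathbf s_{a'}$ are nonzero.* A blind server lies in $\mathcal U_a\cap\mathcal U_{a'}$, so $B(\mathbf c)\le(T-\sigma)t$. There are at most $q^{(\chi m+d_h)t}\le q^{\sigma t}$ candidates. They contribute at most $q^{Tt}$.

*Case 2: only $\mathbf s_a$ is nonzero.* Fix $a$ and $\mathbf s_a$. Only servers in $\mathcal U_a$ can be blind. For a $j$-cell $\beta$ of color $a$, let $\tau_{j,\beta}$ be the largest $\tau\in[0:t]$ such that $\mathbf u_j$ and $\Gamma_{j,\beta}\mathbf s_a$ agree in their first $\min(e_j\tau,L)$ entries.

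Consider a server $n$ with label $j\ge1$ whose missed datasets of color $a$ lie in $\beta$. By (L1), every vector in $Y_n$ with the given color sums has $\mathbf u_j=\Gamma_{j,\beta}\mathbf s_a$. So $n$ is blind in at most $\tau_{j,\beta}$ slots. By (L2) and (L3),
$$B(\mathbf c)\le(T-d_h)t+\sum_je_j\sum_\beta\tau_{j,\beta}.$$

Fix $j$ and $\mathbf u_j$. The vectors $\Gamma_{j,\beta}\mathbf s_a$ are independent and uniform. Hence a given list $(\tau_{j,\beta})_\beta$ has probability at most $\prod_\beta q^{-\min(e_j\tau_{j,\beta},L)}$. On $E_j$, at most one $\beta$ has $e_j\tau_{j,\beta}\ge L$. The number of lists does not depend on $q$, so
$$\sum_{\mathbf u_j}\mathbb E\Big[\mathbf 1_{E_j}\,q^{e_j\sum_\beta\tau_{j,\beta}}\Big]=q^{\min(e_jt,L)}\,O\big(q^{(e_jt-L)^+}\big)=O(q^{e_jt}).$$
The layers are independent. Multiplying over $j$ and summing over $a$ and $\mathbf s_a$ gives $O(q^{L+(T-d_h)t+d_ht})$. Since $L=mt$, this proves (3). ∎

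## Appendix A. Proof of Theorem 1

As in [5], [6], security gives
$$H(X_{[N]})\le H(S)+H(X_{[N]}\mid g_1,\dots,g_K)\le(1+\eta)L.\tag{4}$$

Let $m\in\mathcal M$, and let $\mathcal J$ be a set of $m$ servers that store dataset $k$. The streams of $\mathcal B_k$ do not involve $g_k$, so they are independent of $S$. Since $\mathcal B_k\cup\mathcal J$ decodes $S$,
$$H\big(X^{(m)}_{\mathcal J}\mid X^{(m)}_{\mathcal B_k}\big)=L+H\big(X^{(m)}_{\mathcal J}\mid X^{(m)}_{\mathcal B_k},S\big).$$
The left side is at most $L$, so the last term is zero. As this holds for every such $\mathcal J$,
$$H\big(X^{(m)}_{\mathcal J}\mid X^{(m)}_{\mathcal B_k}\big)=H\big(X^{(m)}_{[N]}\mid X^{(m)}_{\mathcal B_k}\big)=L.\tag{5}$$

Take datasets satisfying (2) with $r=r_m$, and put $\mathcal I_i=\mathcal B_{k_0}\cap\dots\cap\mathcal B_{k_i}$. The $m$ servers in $\mathcal I_{i-1}\setminus\mathcal I_i$ store dataset $k_i$, while those in $\mathcal I_i$ miss it. By (5) and the chain rule,
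$$H\big(X^{(m)}_{[N]}\mid X^{(m)}_{\mathcal I_r}\big)\ge(r+1)L.\tag{6}$$

Let $m'>m$ be another level. Since $|\mathcal B_{k_0}\setminus\mathcal I_r|=rm$, (5) at level $m'$ gives
$$H\big(X^{(m')}_{[N]}\mid X^{(m')}_{\mathcal I_r}\big)\le L+rmL/m'.\tag{7}$$
Because $X_n^{(m')}$ is a prefix of $X_n^{(m)}$, the left side of (6) is at most the left side of (7) plus $H(X^{(m)}_{[N]}\mid X^{(m')}_{[N]})$. Therefore
$$H\big(X^{(m)}_{[N]}\mid X^{(m')}_{[N]}\big)\ge r_m(1-m/m')L.$$
Sum this over consecutive levels, add the bound $H(X^{(m_p)}_{[N]})\ge(r_{m_p}+1)L$ from (6), and apply (4). ∎

## Appendix B. Proof of the Converse in Theorem 4

Put $\nu=\log^*N$, and consider an adaptive scheme with $\eta\le\nu$ on a balanced assignment. The *distance* between datasets $k,k'$ is $|\mathcal B_k\setminus\mathcal B_{k'}|$. A nonzero distance $\delta$ lies in $[M]$ and has $r_\delta\ge1$. We show that, for most $M$, distances occur at almost $\nu$ well-separated scales.

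*Step 1: a family $\mathcal F$ with pairwise distances at least $N/y$, where $y\ge1$, has at most $y^\nu$ members.* This is a packing bound in the spirit of [12].

Draw $\nu$ servers independently and uniformly. Call $k\in\mathcal F$ *selected* if some prefix of the sample lies in $\mathcal B_k$ and in no other $\mathcal B_{k'}$ with $k'\in\mathcal F$. At most one member is selected.

Fix $k$. While the current prefix lies in both $\mathcal B_k$ and another $\mathcal B_{k'}$, choose one such $k'$. The next server lies in $\mathcal B_k\setminus\mathcal B_{k'}$ with probability at least $1/y$; call this a success. After $j$ successes, append any server that stores $k$. Each of these $j+1$ servers stores a dataset missed by all its predecessors. By (4) and (5) with $m=1$, we get $j\le\eta\le\nu$.

Thus no $k'$ can remain after $\nu$ successes. So $k$ is selected with probability at least $y^{-\nu}$, which proves the claim.

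*Step 2: a long gap in the distances forces a good rational approximation.* For an integer $y\ge2$, put
$$R=(y^\nu+1)!,\qquad\epsilon=R^{-3},\qquad F(y)=2/\epsilon^2.$$
Suppose that $F(y)\le N$ and that no distance lies in $[N/F(y),N/y)$. Take a maximal family $\mathcal F$ as in Step 1. Every dataset then has a representative in $\mathcal F$ at distance less than $\epsilon^2N/2$.

Replacing all datasets by their representatives changes fewer than $\epsilon^2NK$ entries of the storage matrix. Call a server *good* if at most $\epsilon K$ of its entries change. Fewer than $\epsilon N$ servers are not good. Define
$$v=\min_{P}\ \max_{n\text{ good}}\ P\{k:\text{server $n$ stores $k$}\},$$
where $P$ ranges over distributions on $\mathcal F$.

The representative of a uniform dataset gives $v\le M/N+\epsilon$, by balance. Averaging over the good servers gives $v\ge M/N-\epsilon$. Also, $v$ is the optimum of a linear program with $|\mathcal F|+1$ variables and all data in $\{0,\pm1\}$. By Cramer's rule, its denominator is at most $R$.

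There are at most $R^2$ such fractions in $[0,1]$. Hence $M$ belongs to a set, depending only on $N$ and $y$, of size at most $R^2(2\epsilon N+1)\le3N/y$.

*Step 3: iteration.* Let $y_0=\nu$, $y_{i+1}=\nu F(y_i)$ and $z_i=y_i^{2\nu}$. For large $N$,
$$\log_2z_{i+1}=2\nu\big(\log_2(2\nu)+6\log_2((y_i^\nu+1)!)\big)\le z_i.$$
Thus $y_p\le N$ for $p=\nu-\log^*z_0-1=(1-o(1))\nu$.

Exclude the values of $M$ arising in Step 2 from $y_0,\dots,y_{p-1}$. There are $O(N/\nu)=o(N)$ of them. For any other $M$, there is a distance $\delta_i\in[N/F(y_i),N/y_i)$ for each $i<p$, and $\delta_{i+1}\le\delta_i/\nu$. Theorem 1 for these levels gives
$$\eta\ge p(1-1/\nu)=(1-o(1))\log^*N.\qquad∎$$

## Appendix C. The Data Assignment of Scheme 3

This appendix proves Lemma 3.

### A. Flat patterns

A pattern is *flat* if its datasets can be colored with $\chi_0$ colors so that sets $\mathcal B_k$ of the same color are equal or disjoint. Here $\chi_0$ is an absolute constant, fixed by the next proof. The proof is a rectangle dissection, related to the economical tilings of [13].

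**Lemma 5.** There is an absolute constant $c_0$ such that, for every integer $\kappa\ge1$, a flat $(N,T)$-pattern exists whenever $T/\gcd(N,T)\le2^\kappa$ and $N/T\ge c_0\kappa^3$.

*Proof.* Replicating all vertices equally preserves flatness, so assume $\gcd(N,T)=1$. Let $n$ be the remainder of $N$ modulo $T$. If $n=0$, use full blocks.

Otherwise, transform an $n\times T$ rectangle into a $T\times n$ rectangle, without rotations, as follows.

1. Cut along the binary expansions of both sides into at most $(\kappa+1)^2$ rectangles $2^i\times2^j$.
2. Turn each into $2^j\times2^i$ in $|i-j|$ rounds of halving it and gluing the halves in the other direction.
3. Glue the results together, reversing the transposed cuts of the first step.

Each operation cuts one rectangle into two or glues two into one. In total, $O(\kappa^3)$ rectangles occur, all with sides at most $T$.

Draw an arc from each input of an operation to each of its outputs. The arc carries the piece common to its two ends. Each rectangle except the first is tiled by at most two incoming pieces. Each except the last is tiled by at most two outgoing pieces.

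For every intermediate $x\times y$ rectangle, take a full block and delete the edges between $x$ servers and $y$ datasets. Identify these with the rows and columns of the rectangle. Take $n$ isolated servers as the rows of the first rectangle, and $n$ isolated datasets as the columns of the last. For every arc, join all rows of its piece at the tail to all columns of its piece at the head.

Each row gains as many edges as the width of its rectangle, and each column as many as the height. The graph is therefore $T$-regular. Its order is $n+O(\kappa^3)T$ and is congruent to $N$ modulo $T$, so we can pad it with full blocks.

The datasets of one block have at most three distinct sets $\mathcal B_k$. These involve only the servers of that block and its in-neighbors. Each set thus meets a bounded number of other distinct sets, and greedy coloring proves flatness. ∎

### B. Layerings of nested hubs

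In any layering, the bounds in (L2) and (L3) add up to $T$. So every $\mathcal B_k$ has the following property:

**(P)** It contains disjoint sets, one for each $j\in[h]$, of $e_j$ servers that are $j$-simple.

Call a color *plain* if its datasets share one set $\mathcal B$ and form a single cell in every layer. Adding a plain color does not change which servers are simple. It can be labeled whenever $\mathcal B$ has property (P), by giving label $0$ to the remaining servers.

Flat patterns have *depth* $0$. A disjoint union of flat patterns and of hubs over patterns of depth at most $\Delta$ has depth at most $\Delta+1$.

**Lemma 6.** Suppose a pattern of depth at most $\Delta$ has degree $d_i$, and all degrees used in its construction lie in $\{d_1,\dots,d_i\}$. Then it has a layering with $i$ layers and at most $\chi_0+\Delta$ colors.

*Proof.* In a flat pattern, let the cells of each color be the classes of equal sets $\mathcal B_k$. All servers are simple. In each color, give label $j$ to $e_j$ servers of each distinct set $\mathcal B_k$.

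For a disjoint union, reuse the color names and keep the cells and labels of the components.

For a hub of degree $d_i$ over a pattern of degree $d_{i'}$, keep the old layers. For $i'<j\le i$, make each old color a single $j$-cell, so that all servers are $j$-simple. In every old color, label the $d_i-d_{i'}$ servers of $\mathcal G$ using each new label $j$ exactly $e_j$ times. Finally, make $\mathcal E$ a new plain color. Its set $\Omega$ has (P) for the old layers, and its other $d_i-d_{i'}$ servers supply the new layers. ∎

### C. An interval of good ratios

Fix an integer $\kappa_*\ge\max(2c_0,60)$, and put $R_0=2^{\kappa_*}$. Consider large integers with
$$N_0=3T_0-T_1,\qquad T_0=100T_1-T_2,\qquad\frac{T_1}{2R_0}<T_2<\frac{T_1}{R_0}.\tag{8}$$
This says exactly that $(N_0-T_0)/T_0$ lies in a certain fixed open interval $\mathcal O\subset(1,2)$. We construct a layered $(N_0,T_0)$-pattern.

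*Scales.* Put $\kappa_0=\lceil\log_2T_0\rceil$ and $\kappa_{i+1}=\lceil4\log_2\kappa_i\rceil$. Stop at the first $J$ with $\kappa_J\le\kappa_*$. The sequence decreases strictly and satisfies $\kappa_{i+1}/10\le\log_2(\kappa_i/10)$, so $J\le\log^*T_0$. Put $\Lambda=2^{\kappa_1}\le2\kappa_0^4$.

For $i<J$, we have $2^{\kappa_{i+1}-1}\ge c_0\kappa_i^3$. By Lemma 5, a flat $(N,T)$-pattern exists if
$$N/T\ge2^{\kappa_{i+1}-1}\quad\text{and}\quad T/\gcd(N,T)\le2^{\kappa_i}.\tag{9}$$
All degrees below are at most $T_0$, so the second condition is automatic for $i=0$.

*Recursion.* For $0\le i<J$, call $(N,T)$ an *$i$-pair* if $\Lambda\mid T$ and $N/T\ge2^{\kappa_{i+1}}$. We build a pattern for such a pair.

If $N/T\ge\Lambda$, use a flat pattern and stop. Otherwise $i\ge1$. Choose $d\in[1:T/2^{\kappa_i}]$ such that $T/2^{\kappa_i}$ divides $N+d$. We will split $d$ into $w\le2^{\kappa_{i+1}-2}$ positive terms, and for each term $x$ take a hub over a $(T,x)$-pattern. The remaining order $N-2wT+d$ satisfies (9), so a flat pattern completes the disjoint union. The split is as follows, with zero terms omitted.

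- *Case 1: $2^{\kappa_{i+1}-2}\ge J$.* Expand greedily $d=x_{i-1}+\dots+x_0$, where $x_j\le T/2^{\kappa_{j+1}}$, and $T/2^{\kappa_j}$ divides $x_j$ for $j\ge1$. Each $(T,x_j)$ has a flat pattern by (9) with index $j$. Stop.
- *Case 2: $2^{\kappa_{i+1}-2}<J$.* Write $d=x'+x''$ with $\Lambda\mid x'$ and $0\le x''<\Lambda$. The pair $(T,x'')$ has a flat pattern provided $T\ge\Lambda^2$. The pair $(T,x')$ is an $(i-1)$-pair, and we recurse on it.

The $\kappa_i$ are distinct positive integers, so Case 2 occurs at most $\log_2J+2$ times. Each time, $T>N/\Lambda$. If the recursion starts at order $T_1$, then in Case 2 we always have
$$T\ge T_1\Lambda^{-\log_2J-2}\ge\Lambda^2$$
for large $T_0$, as required.

*A $(T_0,T_1)$-pattern.* Write $T_2=x'+x''$ with $\Lambda\mid x'$ and $1\le x''\le\Lambda$. Then $(T_1,x')$ is a $(J-1)$-pair, and $(T_1,x'')$ has a flat pattern. The hubs over these two patterns, together with $96$ full blocks, form a $(T_0,T_1)$-pattern. Call its server set $\Omega$.

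This pattern has depth $O(\log J)$. It uses $h\le J+O(\log J)$ distinct degrees, the largest being $d_h=T_1$. Apply Lemma 6, giving each of the $98$ parts its own colors and discarding empty colors. We obtain a layering with $O(\log J)$ colors and $|\mathcal U_a|\le2T_1$ for every $a$.

*Separating the colors.* Add server sets $\mathcal W$ and $\mathcal V$ of sizes $2(T_0-T_1)$ and $T_1$. For every color $a$, split $\mathcal W$ into halves $\mathcal G_a$ and $\mathcal G'_a$, so that any two of all these halves share at most $0.6T_0$ servers. Independent random splits work by Chebyshev's inequality, since the number of pairs is $o(T_0)$. Then make three additions.

- Every dataset of color $a$ is now also missed by $\mathcal G_a$.
- Every dataset of color $a$ gets a partner, of a new plain color $\bar a$, missed by $\mathcal G'_a\cup\mathcal V$.
- A further plain color has $T_0-T_1$ datasets, missed by $\Omega$.

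Each server in $\mathcal W$ misses exactly one dataset from each of the $T_0$ partner pairs. All other degrees are also $T_0$, and the order is $3T_0-T_1=N_0$.

Give label $0$ to the servers of $\mathcal W$ wherever they occur. Both $\mathcal V$ and $\Omega$ have (P), so the layering extends. Two sets $\mathcal U_a$ now share at most $0.6T_0+2T_1$ servers, and each has size at most $T_0+T_1$. Since $T_1\le T_0/99$, the layering has margin $\sigma=T_0/4\ge2d_h$.

### D. Almost all ratios

The following two steps are the assignment steps of Schemes 4 and 1 in [6]. Each adds one plain color and preserves the layers and the margin.

- $(M,T)\to(M+T,T)$: add a disjoint full block. Its servers are simple, and its color overlaps no other.
- $(M,T)\to(M,T+M)$: take the hub over the whole pattern, and give the $M$ new servers label $0$. The new color is labeled by (P). The old sets $\mathcal U_a$, their pairwise intersections, $N$ and $T$ all grow by $M$. The new color meets color $a$ in the old set $\mathcal U_a$, of size at most $T+M-\sigma$. It also avoids the $M\ge\sigma$ new servers.

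Reversing these steps is the subtractive Euclidean algorithm on $x=M/T$. If $x=[a_0;a_1,a_2,\dots]$ is irrational, the algorithm visits $[a_{2i};a_{2i+1},\dots]$ for every $i\ge1$.

The interval $\mathcal O$ contains all numbers whose continued fraction begins with a suitable finite string, which we may take to have odd length. By ergodicity of the Gauss map [14], almost every real number contains every finite string of positive integers among its partial quotients. In particular, it contains our string twice in succession, and hence once starting at an even position. So the algorithm enters $\mathcal O$ for almost every $x$.

Given $\varepsilon$, choose $n_\varepsilon$ so that the ratios $M/N\in(0,1)$ for which this happens within $n_\varepsilon$ steps have measure greater than $1-\varepsilon/2$. They form a finite union of intervals. For large $N$, they therefore include all but $\varepsilon N$ values of $M$.

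Each such pair $(N,T)$ reduces to a pair $(N_0,T_0)$ satisfying (8). A step at most halves the order, so $T_0\ge N/(3\cdot2^{n_\varepsilon})$. Start from the pattern of Appendix C-C and apply the steps forward. The result has
$$h\le\log^*N+O(\log\log^*N),\qquad\chi\le O(\log\log^*N)+n_\varepsilon,\qquad\sigma\ge2d_h,\qquad T/\sigma\le12\cdot2^{n_\varepsilon}.$$
This proves Lemma 3. ∎
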